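# WHEN ONLINE GRAPH SPECTRAL COMPRESSED SENSING FORGETS ITS SIGNAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a network of $N$ sensors measuring bounded signals in Gaussian noise. In each round a fusion center builds a $K$-nearest-neighbor graph from its last $r$ estimates, collects $M$ fresh readings, and fits them by least squares in the first $\gamma\ge3$ Laplacian eigenvectors. We ask whether this loop preserves the basis that it learns. We assume that the graph is kept well connected, that the sampling is stable, and that $N/K$ is sufficiently large. For $r=1$, we prove that at every time after $\gamma^4e^{CM/\gamma}$ rounds the basis captures, in expectation, almost none of the variance of the signal, even if it started from the true signal. The order $M/\gamma$ of the exponent is sharp. For any fixed $r$, we prove the same collapse within a bounded number of rounds when the noise distortion per round is fixed and $\gamma$ is large.

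***Index Terms*—** Graph Fourier transform, online graph learning, model collapse, wireless sensor networks.

## 1. INTRODUCTION

A smooth signal on a graph can be recovered from a few randomly chosen nodes, so most sensors of a network can sleep most of the time. Zhu and Rabbat [1] developed this idea as *Graph Spectral Compressed Sensing* (GSCS). For temporally correlated signals they proposed to learn the graph online, by joining sensors whose recent estimates are close. The estimates thus determine the graph, and the graph determines the next estimate.

The recovery theorem of [1] concerns one round on a given graph. We ask what the loop does over many rounds. A bad round damages the graph, but every later round brings fresh, unbiased readings. Does the graph recover?

Existing guarantees do not answer this question. The sampling theory of [2, 3], the adaptive filters of [4] and the recursive compressed sensing of [5] all keep the basis fixed. Peng et al. [6] bound the closed-loop error of joint state and topology estimation, in a different model and under a small-gain condition. The closest algorithm that we know is that of Ram et al. [7], who reorder pixels, filter along the order, and repeat this two or three times with good empirical results. The collapse of recursively trained models [8, 9] is caused by synthetic training data, whereas here every reading is real. Loss of memory is known for prescribed sequences of expanding maps [10]. Our maps are chosen adaptively from the signal, and most of them need not expand.

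We make two contributions. First, for a window of one round and a sufficiently large network, we show that the graph does not recover. This holds for every bounded signal, every positive noise level and every $\gamma\ge3$, provided the graph is kept well connected and the sampling is stable. The lifetime of the basis is at most $\gamma^4e^{CM/\gamma}$, and a step signal attains this order of exponent. The reason is that sorting by a non-monotone estimate interleaves distant sensors. Later estimates vary slowly along the order and cannot tell those sensors apart.

Second, we show that no fixed window prevents collapse when the noise distortion is fixed and $\gamma$ is large. Both results rest on deterministic eigenvector estimates for well-connected nearest-neighbor graphs on the line, which need no assumption on how the values are distributed.

Section 2 describes these graphs. Section 3 gives the algorithm and the theorems, Section 4 contains the proofs, and Section 5 concludes.

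## 2. THE GRAPH FOURIER TRANSFORM OF A SORTED SIGNAL

### 2.1. Well-Connected Graphs

We write $\langle f,g\rangle=N^{-1}\sum_i f(i)g(i)$, with norm $\|f\|$, and $\operatorname{var}(f)=\|f\|^2-\langle f,1\rangle^2$. For a set of nodes, $|I|$ is the fraction of all nodes that it contains. Given an order, we label nodes by rank and put $d(i,j)=|i-j|/N$.

**Definition 1.** Let $\Lambda\ge1$ and $b=\lceil K/\Lambda\rceil$. A graph on ordered nodes is *$(K,\Lambda)$-well-connected* if:

(i) $i\sim j$ when $0<|i-j|\le b$, and $i\not\sim j$ when $|i-j|>K$;

(ii) $i\sim j$ and $i\le i'<j'\le j$ imply $i'\sim j'$.

Take the symmetric $K$-nearest-neighbor (KNN) graph of sorted values $y_1\le\dots\le y_N$, resolving ties by an infinitesimal increasing perturbation. Its edges span at most $K$ ranks. It satisfies (ii), because the ball about $y_{i'}$ through $y_{j'}$ lies in the ball about $y_i$ through $y_j$, and symmetrically. Hence **every connected KNN graph is $(K,K)$-well-connected**. Any KNN graph becomes $(K,\Lambda)$-well-connected once the missing edges in (i) are added. For $K=1$ this gives the path graph.

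### 2.2. Coherence and Stable Sampling

Let $u_0=1,u_1,\dots$ be orthonormal eigenvectors of the Laplacian $L$, in order of increasing eigenvalue. Let $P$ project onto $V=\operatorname{span}(u_0,\dots,u_{\gamma-1})$. Put $\Phi(i)=(u_k(i))_{k<\gamma}$ and $\kappa=K/N$. Unless stated otherwise, the positive constants $c,C,A,A'$ depend only on $\Lambda$.

**Lemma 2.1.** *For a $(K,\Lambda)$-well-connected graph with $\kappa\le c\gamma^{-2}$:*

*(a) $c\gamma\le|\Phi(i)|^2\le C\gamma$ and $|\Phi(i)-\Phi(j)|\le C\gamma\sqrt{d(i,j)+\kappa}$.*

*(b) $\|f-Pf\|^2\le C/\gamma$ for every monotone $f$ with $\|f\|_\infty\le1$.*

*(c) $|\Phi(i)-\Phi(j)|\ge c\sqrt\gamma$ if $d(i,j)\ge A/\gamma$.*

*(d) $|\Phi(i)-\Phi(j)|\ge c\gamma\, d(i,j)-C\gamma\sqrt\kappa$ if $d(i,j)\le A/\gamma$ and both nodes are interior, meaning at distance at least $A'/\gamma$ from nodes $1$ and $N$.*

**Definition 2.** A list $\Omega$ of $M$ nodes is *stable* if $\frac12\|f\|^2\le\frac1M\sum_{i\in\Omega}f(i)^2\le\frac32\|f\|^2$ for all $f\in V$.

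By [2, Theorem 1], the bound $|\Phi|^2\le C\gamma$ implies that $M$ independent uniform nodes are unstable with probability at most $2\gamma e^{-cM/\gamma}$. If $C\gamma\le M\le c/\kappa$, taking one node from each of $M$ nearly equal rank intervals is always stable (Section 4.1).

## 3. APPLICATION TO TEMPORALLY CORRELATED SIGNALS

### 3.1. The Online Algorithm

Let $x_1,x_2,\dots$ be deterministic signals with $\|x_t\|_\infty\le1$. They may all be equal. Starting from arbitrary estimates $\hat x_0,\dots,\hat x_{1-r}$, round $t$ proceeds as follows.

(1) Sort the nodes by $S_t=\hat x_{t-1}+\dots+\hat x_{t-r}$. Ties keep their previous order.

(2) Build a graph on this order. Denote its objects $V$ and $P$ by $V_t$ and $P_t$.

(3) Choose a list $\Omega_t$ of $M$ nodes and read $x_t$ there. Each reading has independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

(4) Let $\hat x_t\in V_t$ be the least-squares fit, computed with the pseudoinverse.

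The choices in (2) and (3) may depend on the past in any way, subject to two assumptions.

**(W)** Each graph is $(K_t,\Lambda)$-well-connected with $K_t/N\le\kappa_0$.

**(S)** Given any history, $\Omega_t$ is stable with probability at least $1-1/\gamma$.

Uniform sampling satisfies (S) when $M\ge C\gamma\log\gamma$. Thus we cover the algorithm of [1, Section 3.2] with its oracle estimator, with noisy readings and with disconnected KNN graphs repaired. The repair changes nothing as long as the KNN graphs are connected.

### 3.2. Collapse of the Learned Basis

**Definition 3.** The basis is *$\varepsilon$-collapsed* at time $t$ if $\mathbb E\operatorname{var}(P_th)\le\varepsilon$ for every deterministic $h$ with $\|h\|_\infty\le1$.

Taking $h=x_t$ shows that a collapsed basis gives

$$\mathbb E\|x_t-\hat x_t\|^2\ge\mathbb E\|x_t-P_tx_t\|^2\ge\operatorname{var}(x_t)-\varepsilon .$$

No decoder with output in $V_t$ then does appreciably better than a constant.

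**Theorem 3.1.** *Let $r=1$, $\gamma\ge3$ and $\varepsilon>0$. There are $C=C(\varepsilon,\sigma,\Lambda)$ and $\kappa_0=\kappa_0(\varepsilon,\sigma,\Lambda,\gamma,M)>0$ such that, under (W) and (S), the basis is $\varepsilon$-collapsed at every time $t>\gamma^4e^{CM/\gamma}$.*

**Theorem 3.2.** *Fix $r\ge1$, $D>0$, $\Lambda\ge1$ and $\varepsilon>0$. There are $T$ and $\gamma_0$, depending only on these numbers, with the following property. If $\gamma\ge\gamma_0$, $\sigma^2\gamma/M=D$, and (W) and (S) hold with $\kappa_0=\gamma^{-11}$, then the basis is $\varepsilon$-collapsed at every time $t>T$.*

**Theorem 3.3.** *Use path graphs, independent uniform sampling, any $r\ge1$ and $\gamma\ge3$. Let $N$ be even and sufficiently large in terms of $\gamma$. Let all signals and initial estimates equal a vector $x$ that is $-1$ on half of the nodes and $+1$ on the rest. Then, with $c,C$ depending only on $\sigma$,*

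$$\mathbb P\{\operatorname{var}(P_tx)\ge3/4\text{ for all }t\le T\}\ge1-CT\gamma e^{-cM/\gamma}.$$

### 3.3. Measurements, Lifetime and Distortion

By Lemma 2.1(b), a graph built on the true signal captures all but $C/\gamma$ of its variance. A static signal would keep this accuracy forever if the graph were frozen. The collapse is caused by updating the graph.

For $r=1$, $M\ge C\gamma\log\gamma$ and large networks, Theorems 3.1 and 3.3 show that the longest possible lifetime is $e^{\Theta(M/\gamma)}$. In particular, $M\asymp\gamma\log\gamma$ measurements suffice for one round but keep the basis alive for only polynomially many rounds in $\gamma$. The bounds on $t$ do not involve $N$, and the conclusions also hold when $t\gg N$.

Neither $\gamma\ge3$ nor $\sigma>0$ can be dropped from Theorem 3.1. On the path graph with $\gamma=2$, every estimate is monotone, so $V_t$ never changes. With $\sigma=0$ and stable lists, $x=u_1/\sqrt2$ is a fixed point.

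The results have two limitations. The number $\kappa_0$ in Theorem 3.1 comes partly from compactness and is not explicit. Theorem 3.2 fixes $D$, which is the noise energy in one estimate up to a factor of two. It allows any $D>0$, and it allows fixed $\sigma$ if we sample one node per rank interval. With uniform sampling it requires $\sigma^2$ to grow at least like $\log\gamma$.

## 4. PROOFS

### 4.1. Proof of Lemma 2.1(a)–(c)

Let $\Delta=N^2K^{-3}L$, with eigenvalues $\mu_k$. Put

$$\mathcal E(f)=\langle f,\Delta f\rangle=NK^{-3}\sum_{\text{edges }ij}(f(i)-f(j))^2,$$

and let $\mathcal E_I$ be the part of this sum with both ends in $I$. Edges have length at most $K$, and at most $K^2$ of them cross a given gap. By Cauchy–Schwarz,

$$\mathcal E(f)\le N\sum_l(f(l+1)-f(l))^2.\tag{1}$$

Let $w=\lceil b/2\rceil$, so that any $2w$ consecutive nodes form a clique. Cut an interval $I$ of at least $K$ nodes into blocks of between $w/2$ and $w$ nodes. Let $\bar f$ be the function of block means. The edges inside blocks and between consecutive blocks give, respectively,

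$$\sum_{i\in I}(f(i)-\bar f(i))^2\le CK\kappa\,\mathcal E_I(f),\qquad \operatorname{osc}_I\bar f\le C\sqrt{|I|\,\mathcal E_I(f)}.\tag{2}$$

Here $\operatorname{osc}$ is the maximum minus the minimum. For the second bound, the squared differences of consecutive means sum to at most $C\kappa\mathcal E_I(f)$, and there are at most $C|I|/\kappa$ blocks.

By (2), $\|1_If\|^2\le C|I|^2\mathcal E_I(f)$ whenever $f$ has mean zero on $I$. Use this on $k$ nearly equal intervals, and use (1) on $k+1$ disjoint tent functions. The min-max principle gives

$$ck^2\le\mu_k\le Ck^2\qquad(1\le k\le\gamma).$$

The value $f(i)$ is the mean of $f$ over the at least $b$ neighbors of $i$, plus $(Lf)(i)/\deg(i)$. Apply (2) to the interval $I^+$ obtained by extending $I$ by $K$ nodes on each side. For every interval $I$ we get

$$\operatorname{osc}_If\le C\sqrt{(|I|+\kappa)\,\mathcal E_{I^+}(f)}+C\kappa^2\|\Delta f\|_\infty.\tag{3}$$

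Taking $|I|\asymp1/\gamma$ gives

$$\|f\|_\infty\le C\sqrt\gamma\,\|f\|+C\sqrt{\mathcal E(f)/\gamma}+C\kappa^2\|\Delta f\|_\infty.\tag{4}$$

For $f\in V$ we have $\Delta f\in V$, $\|\Delta f\|\le C\gamma^2\|f\|$ and $\mathcal E(f)\le C\gamma^2\|f\|^2$. So $H=\max_i|\Phi(i)|=\max_{f\in V}\|f\|_\infty/\|f\|$ satisfies $H\le C\sqrt\gamma+C\kappa^2\gamma^2H$. Hence $H\le C\sqrt\gamma$, and (3) gives the second upper bound in (a).

Summing the square of (3) over $M$ nearly equal intervals shows that $f\in V$ is within $C(\gamma/M+\kappa^2\gamma^{5/2})\|f\|$ of the step function formed from one sample per interval. This proves the claim after Definition 2.

For (b), let $\psi$ interpolate $f$ linearly on $\gamma$ nearly equal intervals. Then $\|f-\psi\|^2\le C/\gamma$, and (1) gives $\mathcal E(\psi)\le C\gamma$. Thus $\|\psi-P\psi\|^2\le\mathcal E(\psi)/\mu_\gamma\le C/\gamma$.

For (c), take $\psi(l)=(1-\gamma d(l,i)/A)_+$. Then $\|\psi\|^2\le CA/\gamma$ and $\mathcal E(\psi)\le C\gamma/A$. Applying (4) to $\psi-P\psi$ gives

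$$\|\psi-P\psi\|_\infty\le CA^{-1/2}+C\kappa\gamma+C\kappa^2\gamma^{5/2}\le1/4$$

for large $A$. So $P\psi(i)\ge3/4$, while $|P\psi(j)|\le1/4$ if $d(i,j)\ge A/\gamma$. Dividing by $\|\psi\|$ proves (c) and the lower bound in (a). ∎

### 4.2. A Harmonic Coordinate

Harmonic coordinates are a standard device in homogenization [11]. The monotonicity argument below is a variant of the one used for spectral seriation in [12]. For $f\in V$, define

$$f'(l)=-\langle1_{[1,l]},\Delta f\rangle .$$

Then $|f'|\le C\gamma^2\sqrt{\operatorname{var}f}$ and $|f'(i)-f'(j)|\le C\gamma^{5/2}\|f\|\,d(i,j)$.

**Lemma 4.1.** *There are $z_1\le\dots\le z_N$ such that, for $i<j$ and $f\in V$,*

$$c\,d(i,j)-C\kappa\le z_j-z_i\le C\,d(i,j)+C\kappa,$$

$$\Big|f(j)-f(i)-\sum_{i\le l<j}f'(l)(z_{l+1}-z_l)\Big|\le C\gamma\sqrt\kappa\,\|f\|.\tag{5}$$

*Proof.* Let $g$ be nondecreasing. By Definition 1(ii), a neighbor of $k+1$ that is neither $k$ nor adjacent to $k$ lies to the right of $k+1$, and symmetrically. Hence $(Lg)(k+1)-(Lg)(k)\le N(g(k+1)-g(k))$. So $\mathrm{Id}-L/N$ preserves monotonicity. On mean-zero vectors, so does $L^{-1}=N^{-1}\sum_{n\ge0}(\mathrm{Id}-L/N)^n$. Therefore the solution of

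$$Lz=\frac{K^3}{Nb}\big(1_{(N-b,N]}-1_{[1,b]}\big)$$

is nondecreasing. Its flux $F_k=\sum_{i\le k<j,\ i\sim j}(z_j-z_i)$ is at most $K^3/N$, with equality for $b\le k\le N-b$.

At most $K^2$ edges contribute to $F_k$. So $z_{k+K}-z_{k-K}\ge\kappa$ for $K<k\le N-K$, which gives the lower bound.

For $w\le l\le N-w$, the edges from $(l-w,l]$ to $(l,l+w]$ have total length $w^3$. Summing $F_k$ over $k$ within $w$ of $[i,j)$ gives $w^3(z_j-z_i)\le(j-i+2w)K^3/N$ for $w\le i<j\le N-w+1$. The equation at node $1$ gives $(b/2)(z_{w+1}-z_1)\le K^3/(Nb)$, and the other end is symmetric. This gives the upper bound.

For $b\le k\le N-b$, Green's identity on $[1,k]$ for $f$ and $z-z_k$ reads

$$\frac N{K^3}\sum_{i\le k<j,\ i\sim j}\big[(z_k-z_i)f(j)+(z_j-z_k)f(i)\big]=\frac1b\sum_{i\le b}f(i)+\sum_{l<k}f'(l)(z_{l+1}-z_l).$$

The left side is a convex combination of values of $f$ within $K$ nodes of $k$. By Lemma 2.1(a) it is $f(k)+O(\gamma\sqrt\kappa\|f\|)$. Subtracting two such identities gives (5). Moving $i$ or $j$ into $[b,N-b]$ costs at most $C(\gamma\sqrt\kappa+\gamma^2\kappa)\|f\|$. ∎

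*Proof of Lemma 2.1(d).* Let $I_-$ and $I_+$ be equal intervals of size about $A'/(2\gamma)$, immediately to the left and right of $[i,j]$. Let $I=I_-\cup[i,j]\cup I_+$. Put $q=(1_{I_+}-1_{I_-})/|I_+|$, $\psi=\Delta^{-1}q$ and $g=P\psi$. For $i\le l<j$, part (b) gives

$$g'(l)=1+\langle(\mathrm{Id}-P)1_{[1,l]},q\rangle\ge1-C/\sqrt{A'}\ge1/2$$

when $A'$ is large.

Since $\mathcal E(\psi)=\langle q,\psi\rangle\le\operatorname{osc}_I\psi$, inequality (3) gives $\operatorname{osc}_I\psi\le C/\gamma$. Outside $I$ the function $\psi$ is harmonic, and it has mean zero. The maximum principle therefore gives $\|g\|\le\|\psi\|_\infty\le C/\gamma$. By (5),

$$c\,d(i,j)-C\sqrt\kappa\le g(j)-g(i)\le C\gamma^{-1}|\Phi(j)-\Phi(i)|.\qquad∎$$

**Lemma 4.2.** *For every $\alpha>0$ there is $\beta=\beta(\alpha,\gamma,\Lambda)>0$ such that, if $\kappa\le\beta$, then $|\{|u_1'|\le\beta\}|\le\alpha$ and $|\{|f|\le\beta\}|\le\alpha$ for every unit $f\in V$.*

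*Proof.* Suppose there are counterexamples with $\beta\to0$. View vectors as step functions on $[0,1]$. By Lemmas 2.1(a) and 4.1, along a subsequence:

- the $u_k$ converge uniformly to orthonormal continuous functions $\phi_k$;
- $z-z_1$ converges uniformly to a Lipschitz function $\zeta$ with $c\le\dot\zeta\le C$;
- the $\mu_k$ converge, and we keep the same notation for their limits.

Put $G_k(s)=\int_0^s\phi_k$. By (5),

$$\dot\phi_k=-\mu_k\dot\zeta G_k,\qquad\dot G_k=\phi_k,\qquad G_k(0)=0.$$

By uniqueness for this linear system, $\phi_k$ and $G_k$ have no common zero. Uniqueness and orthogonality also show that the positive numbers $\mu_1,\dots,\mu_{\gamma-1}$ are distinct.

A Lipschitz function has derivative zero almost everywhere on its zero set. If the assertion about $u_1'$ fails along the subsequence, then $G_1$ vanishes on a set of positive measure. So $\phi_1$ and $G_1$ have a common zero, which is impossible.

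Otherwise, some unit combination $\sum a_k\phi_k$ vanishes on a set of positive measure. Differentiating repeatedly, at almost every point of that set we have

$$\sum_ka_k\mu_k^nG_k=\sum_ka_k\mu_k^n\phi_k=0\qquad\text{for all }n\ge1.$$

By the Vandermonde determinant, $a_k=0$ for $k\ge1$. The combination is then a nonzero constant, a contradiction. ∎

### 4.3. Proof of Theorem 3.1

Given the past and a stable $\Omega_t$, the estimate is $p(i)=\langle a,\Phi(i)\rangle$, where the pairing in $\mathbb R^\gamma$ is Euclidean and

$$a\sim\mathcal N(a_0,\Sigma),\qquad|a_0|\le\sqrt2,\qquad\frac{2\sigma^2}{3M}\,\mathrm{Id}\preceq\Sigma\preceq\frac{2\sigma^2}{M}\,\mathrm{Id}.\tag{6}$$

The bound on $a_0$ follows from stability and $\|x_t\|_\infty\le1$. Stability also forces $M\ge\gamma$. Write $m=\langle a_0,\Phi\rangle$ for the mean of $p$.

Cut the real line into bins of length $\delta$, with an independent uniform offset. Let $B$ be the orthogonal projection that averages a vector over each set of nodes whose $p$-values share a bin. If $\operatorname{var}(p)<\delta$, put $B=\mathrm{Id}$ instead. We first show that $B$ contracts at a rate independent of $\delta$. We then show that $B$ is invisible to the later bases.

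**Lemma 4.3.** *Let $\rho=\gamma^{-4}e^{-CM/\gamma}$, with $C=C(\varepsilon,\sigma,\Lambda)$ large. For all sufficiently small $\delta$, and all $\kappa$ sufficiently small in terms of $\delta$, the following holds under (6). Every fixed $g$ with $\langle g,1\rangle=0$ and $\|g\|_\infty\le1$ satisfies*

$$\mathbb E\|Bg\|^2\le\|g\|^2-\rho(\|g\|^2-\varepsilon).$$

*Proof.* Constants here depend on $\varepsilon,\sigma,\Lambda$. Put $\Psi(i)=(u_k'(i))_{k<\gamma}$, so that $p'(i)=\langle a,\Psi(i)\rangle$.

*Step 1: good pairs.* Call $(i,j)$ good if, with $e=\Phi(j)-\Phi(i)$,

$$|m(i)|,|m(j)|\le C,\qquad|e|^2\ge c\gamma,\qquad\operatorname{dist}(\Psi(i),\mathbb Re),\ \operatorname{dist}(\Psi(j),\mathbb Re)\ge c.$$

We claim that for suitable constants all but a fraction $\varepsilon/4$ of the pairs are good. The first condition follows from Chebyshev's inequality. For the others, consider

$$f_i(j)=u_1'(i)\,(u_2(j)-u_2(i))-u_2'(i)\,(u_1(j)-u_1(i)).$$

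This function of $j$ lies in $\operatorname{span}(u_0,u_1,u_2)$ and has norm at least $|u_1'(i)|$. By Lemma 4.2 with $\gamma=3$, we have $|f_i(j)|\ge\beta^2$ for all but a fraction $2\alpha$ of the pairs.

Now $f_i(j)$ is the determinant of the projections of $\Psi(i)$ and $e$ onto coordinates $1$ and $2$, and both projections are bounded. Hence $\operatorname{dist}(\Psi(i),\mathbb Re)\ge c$ and $|e|\ge c$. The condition on $\Psi(j)$ is symmetric. If $\gamma\le A/\alpha$, then $|e|\ge c$ already gives $|e|^2\ge c\gamma$. Otherwise Lemma 2.1(c) gives it for all but a fraction $3\alpha$ of the pairs. Taking $\alpha$ small proves the claim.

*Step 2: a good pair can share a bin.* The Gaussian $\langle a,e\rangle=p(j)-p(i)$ has bounded mean and variance of order $\gamma/M\le1$. Its density on $[-1,1]$ is therefore at least $ce^{-CM/\gamma}$.

Condition on $\langle a,e\rangle=y$, where $|y|\le1$. The conditional mean of $a$ is

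$$a_0+\Sigma e\,\frac{y-\langle a_0,e\rangle}{e^T\Sigma e},$$

which is bounded. The conditional covariance has bounded trace. So $|a|\le C$ with conditional probability at least $3/4$.

The conditional variance of $p'(i)$ is $\min_s(\Psi(i)-se)^T\Sigma(\Psi(i)-se)\ge c/M$, and likewise for $j$. Call a node *steep* if $|p'|\ge\theta$ there, where $\theta=c/\sqrt M\le1$. For small $c$, each of $i,j$ is steep with conditional probability at least $7/8$.

If $|y|\le\delta/2$, the two nodes share a bin with probability at least $1/2$. Hence

$$\mathbb P\{|a|\le C,\ i,j\text{ are steep and share a bin}\}\ge c\,\delta e^{-CM/\gamma}.\tag{7}$$

*Step 3: a bin holds few steep nodes.* Suppose that $|a|\le C$ and some node is steep. Then $\theta\le C\gamma^2\sqrt{\operatorname{var}p}$, so $\operatorname{var}(p)\ge\delta$ for small $\delta$.

Divide the ranks into cells of size about $\ell=c\theta\gamma^{-5/2}$. On a cell containing a steep node, $p'$ has constant sign and $|p'|\ge\theta/2$. If $\gamma\sqrt\kappa\le\delta$, then Lemma 4.1 shows that two steep nodes in the same cell and the same bin are within distance $C\delta/\theta$. Each bin therefore holds at most $C\delta N/(\theta\ell)$ steep nodes.

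The sum of squared deviations from the mean over a bin is at least the corresponding sum over its steep nodes. Consequently,

$$\|g\|^2-\|Bg\|^2\ge\frac{c\theta\ell}{\delta N^2}\sum_{i,j}(g(i)-g(j))^2\,1\{|a|\le C,\ i,j\text{ are steep and share a bin}\}.$$

Take expectations and use (7). Step 1 gives $N^{-2}\sum_{\text{good}}(g(i)-g(j))^2\ge2\|g\|^2-\varepsilon$. Finally, $\theta\ell=cM^{-1}\gamma^{-5/2}\ge\gamma^{-4}e^{-CM/\gamma}$. ∎

*Proof of Theorem 3.1.* By rescaling $\varepsilon$, it suffices to treat $h$ with mean zero and $\|h\|_\infty\le1$, and to prove the bound $C\varepsilon$ with an absolute constant.

Let $B_s$ be the projection formed from $\hat x_s$. Put $n=\lceil2\rho^{-1}\log(1/\varepsilon)\rceil$, and for $t>n$ put $g=B_{t-1}\cdots B_{t-n}h$. Each projection preserves the mean and increases neither norm. Each round is stable with conditional probability at least $1/2$. Lemma 4.3 therefore gives

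$$\mathbb E\|g\|^2\le\varepsilon+(1-\rho/2)^n\le2\varepsilon.\tag{8}$$

Let $d_s$ be the rank distance in round $s$. The next two facts hold for every outcome, stable or not.

First, for every $\alpha>0$ there is $\alpha'\in(0,\alpha]$ such that, when $\kappa_0\le\alpha'$,

$$d_s(i,j)\le\alpha'\ \Longrightarrow\ d_{s+1}(i,j)\le\alpha.\tag{9}$$

Indeed, let $p=\hat x_s$. If $p$ is constant, the order does not change. Otherwise put $f=(p-p(i))/\|p-p(i)\|\in V_s$. By Lemma 2.1(a), every node between $i$ and $j$ in the new order has $|f|\le C\gamma\sqrt{\alpha'}$. Lemma 4.2 gives (9).

Second, if $i$ lies in a nontrivial block of $B_s$, then $\operatorname{var}(p)\ge\delta$ and the same $f$ satisfies $|f|\le\sqrt\delta$ on that block. The block is an interval in the order of round $s+1$. By Lemma 4.2, its $d_{s+1}$-diameter is as small as we wish when $\delta$ and $\kappa_0$ are small.

Now choose $\alpha$ so that $Cn\gamma\sqrt\alpha\le\sqrt\varepsilon$. Apply (9) backwards $n$ times, then choose $\delta$, and then $\kappa_0\le\alpha$. Every block of $B_{t-n},\dots,B_{t-1}$ then has $d_t$-diameter at most $\alpha$. By Lemma 2.1(a), every unit $f\in V_t$ satisfies $\|f-B_sf\|\le C\gamma\sqrt\alpha$ for these $s$. Telescoping gives

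$$|\langle h,f\rangle-\langle g,f\rangle|\le\|f-B_{t-n}\cdots B_{t-1}f\|\le\sum_s\|f-B_sf\|\le\sqrt\varepsilon.$$

Thus $\|P_th\|\le\|g\|+\sqrt\varepsilon$, and (8) gives $\mathbb E\|P_th\|^2\le6\varepsilon$. Since $n\le\gamma^4e^{CM/\gamma}$ after enlarging $C$, the theorem follows. ∎

### 4.4. Proof of Theorem 3.2

We show that, for large $\gamma$, a randomly chosen sensor behaves as if it received its own independent noise. We then apply Doeblin's coupling argument.

Constants now depend on $r,D,\Lambda$, and $o(1)$ refers to $\gamma\to\infty$, uniformly in everything else. Take $\varepsilon<1/2$ and $h$ of mean zero with $\|h\|_\infty\le1$. We study the last $n+r$ rounds before the time of interest, where $n$ will be chosen independently of $\gamma$. By (S), we may assume that all lists in this period are stable, at a cost $o(1)$.

Let $\mathbb E_t$ condition on everything before the noise of round $t$. Let $m_t(i)$ and $s_t(i)$ be the conditional mean and standard deviation of $\hat x_t(i)$. By (6) and Lemma 2.1(a), we have $s_t\asymp1$ and $\|m_t\|\le\sqrt2$. Also $\|\hat x_t\|\le C$ with probability $1-o(1)$, by the $\chi^2_\gamma$ tail bound. Use fixed bins $J$ of length $\delta=\gamma^{-4}$.

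*Step 1: bin counts concentrate.* Let $v$ be known before the noise of round $t$, bounded by $1$, and supported on the interior nodes of that round. We claim that

$$\sum_J\operatorname{Var}_t\langle v,1_J(S_{t+1})\rangle\le C\delta\gamma^{-1/2}\log\gamma.\tag{10}$$

The left side is at most the average, over interior pairs, of the absolute difference between the probability of sharing a bin and the same probability for independent copies. The latter probability is at most $C\delta$. Let $\tau_{ij}$ be the conditional correlation of the pair. Since $\operatorname{tr}\Sigma^2\le C/\gamma$, the average of $|\tau_{ij}|$ is at most $C\gamma^{-1/2}$.

Suppose first that $d(i,j)\ge A/\gamma$. If $|\tau_{ij}|\le1/2$, the standardized joint density differs from the product density by at most $C|\tau_{ij}|e^{-(y_1^2+y_2^2)/4}$. If $|\tau_{ij}|>1/2$, Lemma 2.1(c) bounds the probability of sharing a bin by $C\delta$. In both cases the difference is at most $C|\tau_{ij}|\delta$.

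Suppose next that $\delta/\gamma\le d(i,j)<A/\gamma$. Since $\kappa\le\gamma^{-11}$, Lemma 2.1(d) shows that $S_{t+1}(i)-S_{t+1}(j)$ has standard deviation at least $c\sqrt\gamma\,d(i,j)$. The difference is then at most $C\delta/(\sqrt\gamma\,d(i,j))$. The remaining pairs form a fraction at most $C\delta/\gamma$. Averaging proves (10).

Call a bin *heavy* at time $t+1$ if it holds more than a fraction $\gamma^{-3}$ of the values of $S_{t+1}$. Take $v$ to be the indicator of the interior. By (10) and the density bound, $\sum_J\mathbb E_t\langle v,1_J(S_{t+1})\rangle^2\le C\delta$. Heavy bins with a majority of interior nodes therefore hold an expected fraction at most $C\delta\gamma^3$ of the nodes. The other heavy bins hold at most $C/\gamma$.

The nodes of a bin are consecutive in the order of round $t+1$. On a bin that is not heavy, Lemma 2.1(a) shows that $m_{t+1}$, $s_{t+1}$ and every unit vector of $V_{t+1}$ vary by at most $C\gamma^{-1/2}$.

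*Step 2: comparison with a Markov chain.* Give each node the state $(S_t,Y_t)$, where $Y_t=(\hat x_{t-1},\dots,\hat x_{t-r+1})$. For $v\in\{1,h\}$, define a signed measure by $\nu_t^vf=\langle v,f(S_t,Y_t)\rangle$.

In each nonempty bin of $S_t$, choose a node minimizing $|m_t|$. For $y$ in that bin, let $m_t[y]$ and $s_t[y]$ be the values at this node. On empty bins use $0$ and $\sqrt D$. Let $Q_t$ be the Markov kernel that, from $(y,Y)$, draws $X\sim\mathcal N(m_t[y],s_t[y]^2)$ and moves to

$$\Big(X+\sum_kY_k,\ (X,Y_1,\dots,Y_{r-2})\Big).$$

For $r=1$ the second component is absent.

Let $\mathcal C_H$ consist of the functions $f(y,Y)$ that are bounded by $1$, depend on $y$ only through its bin, and are $H$-Lipschitz in $Y$. Write $Q_tf$ as an integral over the new first coordinate. This shows that $Q_t$ maps $\mathcal C_H$ into $\mathcal C_{C(H+1)}$. We claim that, for fixed $H$,

$$\mathbb E\sup_{f\in\mathcal C_H}|\nu_{t+1}^vf-\nu_t^vQ_tf|=o(1).\tag{11}$$

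By the last part of Step 1, the expected total variation distance between $\mathbb E_t\nu_{t+1}^v$ and $\nu_t^vQ_t$ is $o(1)$. It remains to compare $\nu^v_{t+1}$ with $\mathbb E_t\nu^v_{t+1}$.

Fix $R$ and $\eta$. Discard the non-interior nodes, the nodes with $|Y_t|_\infty>R$, and the bins of $S_{t+1}$ outside $[-R,R]$. The expected cost is $O(R^{-2})+o(1)$. Group the other nodes by the cube of side $\eta$ that contains $Y_t$.

The vector $Y_{t+1}$ is a linear function of $(S_{t+1},Y_t)$. On each group, $f$ is therefore within $CH(\eta+\delta)$ of a function of the bin of $S_{t+1}$ that is bounded by $1$. By (10) and Cauchy–Schwarz over $O(R/\delta)$ bins, the expected supremum of the discrepancy over such functions is $o(1)$. The number of groups does not depend on $\gamma$. Letting $\gamma\to\infty$, then $\eta\to0$ and $R\to\infty$, proves (11).

Let $t_0+n$ be the time of interest, and put $\bar\nu_t^v=\nu_{t_0}^vQ_{t_0}\cdots Q_{t-1}$. Telescoping (11) gives

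$$\max_{t_0\le t\le t_0+n}\ \sup_{f\in\mathcal C_H}|\nu_t^vf-\bar\nu_t^vf|\to0\quad\text{in probability}.\tag{12}$$

*Step 3: the chain forgets.* The following statements hold throughout the period with probability $1-o(1)$, and their constants do not depend on $n$.

Call a state $(y,Y)$ *typical* at time $t$ if $|Y|_\infty\le R$ and $|m_t[y]|\le R$. By Chebyshev's inequality and (12), some $R=R(\varepsilon)\ge1$ makes $\bar\nu_t^1(\text{typical})\ge1-\varepsilon$. Consequently, the first coordinate under $\bar\nu_{t+1}^1$ has density at least some $c_1>0$ on $[-rR,rR]$.

By (12) again, $\bar\nu_{t+1}^1\{|m_{t+1}[y]|>R'\}\le2/R'^2+o(1)$. For a large fixed $R'$, the set

$$Z_{t+1}=\{y\in[-rR,rR]:|m_{t+1}[y]|>R'\}$$

thus has Lebesgue measure at most $1/(4r)$.

Start the chain at a typical state, and consider its next $r$ draws as a point of $[0,1]^r$. Each intermediate first coordinate lies in $[-rR,rR]$, and equals the latest draw plus a function of the earlier ones. So outside a subset of volume $1/4$, all these coordinates avoid the sets $Z_k$. On the rest of the cube, the joint density of the draws is at least some $c_2>0$.

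The $r$ draws determine the final state. Hence the $r$-step laws from any two typical states have a common part of mass at least $c_2/2$.

Let $\omega_t\le1$ be the total variation norm of $\bar\nu_t^h$. This measure has total mass zero, and its absolute value is at most $\bar\nu_t^1$. Its positive and negative parts therefore each put mass at least $\omega_t/2-\varepsilon$ on typical states. Pairing them gives

$$\omega_{t+r}\le\omega_t-c_2(\omega_t/2-\varepsilon)_+.$$

With $n=r\lceil2/(c_2\varepsilon)\rceil$, we obtain $\omega_{t_0+n}\le3\varepsilon$.

*Step 4: conclusion.* Let $t=t_0+n$ and $f=P_th$, so that $\|f\|\le1$. Clipping $f$ at $\pm\varepsilon^{-1/2}$ changes $\langle h,f\rangle$ by at most $\sqrt\varepsilon$. By Step 1, the clipped function is, up to $o(1)$ in mean, a function of the bin of $S_t$. So (12) gives

$$\mathbb E\|P_th\|^2=\mathbb E\langle h,f\rangle\le\sqrt\varepsilon+3\varepsilon\cdot\varepsilon^{-1/2}+o(1).$$

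Rescaling $\varepsilon$ completes the proof. ∎

### 4.5. Proof of Theorem 3.3

Suppose that the current order puts the nodes with $x=-1$ first. Place rank $i$ at $\varphi_i=\pi(i-\frac12)/N-\frac\pi2$. Then $x=\operatorname{sign}\varphi$, and $u_k=\sqrt2\cos k(\varphi+\pi/2)$ for $k\ge1$. As $N\to\infty$, $\langle x,u_1\rangle^2\to8/\pi^2>3/4$.

It therefore suffices to show that the estimate strictly separates the two halves, except with conditional probability $C\gamma e^{-cM/\gamma}$. Sums of separating estimates also separate, so induction and a union bound then finish the proof.

With $n=\lfloor\gamma/2\rfloor$, consider the Fourier partial sum

$$q(\varphi)=\frac4\pi\sum_{k=1}^n\frac{\sin(2k-1)\varphi}{2k-1}=\frac2\pi\int_0^\varphi\frac{\sin2ny}{\sin y}\,dy,$$

which lies in $V$. The integral gives $q(\varphi)\ge2n\varphi/\pi$ on $[0,\pi/(2n)]$. Abel summation of the tail gives $|1-q(\varphi)|\le4/(\pi(2n+1)\sin\varphi)$, which is less than $2/\pi$ on $[\pi/(2n),\pi/2]$. Hence

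$$q(\varphi)\operatorname{sign}\varphi\ge\tfrac13\min(n|\varphi|,1),\qquad\|x-q\|_\infty\le C,\qquad\|x-q\|^2\le C/\gamma.$$

By convergence of Riemann sums, $\|P(x-q)\|\to0$ as $N\to\infty$.

Let $W=M^{-1}\sum_{i\in\Omega}(x(i)-q(i))\Phi(i)$. We use the vector Bernstein inequality [13, Theorem 1.6]. For i.i.d. centered $X_l\in\mathbb R^\gamma$ with $|X_l|\le R$ and $\mathbb E|X_l|^2\le v$, it states that

$$\mathbb P\Big\{\Big|\frac1M\sum_lX_l\Big|\ge y\Big\}\le(\gamma+1)\exp\Big(-\frac{My^2}{2v+2Ry/3}\Big).$$

Here $R=C\sqrt\gamma$, $v=C$, and $|\mathbb EW|=\|P(x-q)\|$. So, except with probability $C\gamma e^{-cM/\gamma}$, the list is stable and $2\sqrt{2\gamma}\,|W|\le1/20$. On this event $m-q$ has coefficient norm at most $2|W|$, and thus $\sup_\varphi|m-q|\le1/20$.

By (6), the noise in the estimate is a Gaussian trigonometric polynomial with pointwise variance at most $4\sigma^2\gamma/M$. By Bernstein's derivative inequality, its supremum is at most twice its maximum on a grid of $C\gamma$ points. So it exceeds $1/20$ with probability at most $C\gamma e^{-cM/\gamma}$.

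Outside these events, $e=\hat x_t-q$ satisfies $\sup|e|\le1/10$. The derivative inequality and $\gamma\le3n$ then give, for $\varphi\ne0$,

$$|e(\varphi)-e(0)|\le\tfrac1{10}\min(\gamma|\varphi|,2)<\tfrac13\min(n|\varphi|,1).$$

Hence $\hat x_t(\varphi)-\hat x_t(0)$ has the sign of $\varphi$, as required. ∎

## 5. CONCLUSION

We have studied the long-run behavior of online GSCS with noisy readings, well-connected graphs and stable sampling. With a one-round window, a sufficiently large network loses its basis within $\gamma^4e^{CM/\gamma}$ rounds, and the order of the exponent is sharp. Any fixed window fails as well when the noise distortion is fixed and $\gamma$ is large. These asymptotic results are compatible with the short experiment on 117 sensors in [1]. Two questions remain open: whether collapse occurs for $r\ge2$ at every $\gamma\ge3$ and every noise level, and how large the network must be in Theorem 3.1.
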